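# A SHORT PROOF OF THE LIMIT THEORY FOR EXACT LOCAL WHITTLE ESTIMATION

Claude

*Autonomous unpublished manuscript*

Shimotsu and Phillips proved that the exact local Whittle estimator of the memory parameter is consistent and has an $N(0,\frac14)$ limit when the optimization interval has width at most $\frac92$. A much shorter proof of both results is given. The fractional part of the differencing filter is written as a mixture of first-order autoregressive filters, and the end effects of its integer part are removed by an orthogonal projection. The argument applies to an optimization interval of any finite width.

*AMS subject classification.* 62M10.
*Key words and phrases.* Discrete Fourier transform, fractional integration, long memory, nonstationarity, resolvent, Whittle likelihood.

**1. Introduction.** Local Whittle (LW) estimation [7, 10] is a standard semiparametric way of measuring the memory parameter $d$ of a stationary series. It becomes inconsistent when $d>1$ [9]. The range can be enlarged by tapering [13], at some cost in variance, or by correcting the discrete Fourier transform (d.f.t.) [1]. Shimotsu and Phillips [12] proposed instead to difference the data fractionally at each trial value of $d$. They showed that the resulting exact LW estimator has the same limit distribution whatever the true value $d_0$. The method has since been adapted to unknown means and trends [11] and to several spectral poles [2].

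The proof in [12] is long. It rests on ten technical lemmas, divides the values of $d-d_0$ into ten ranges, analyzes the filters $\log(1-L)$ and $\log^2(1-L)$ separately, and needs a preliminary rate of convergence. It also requires the optimization interval to have width at most $\frac92$. Hualde and Robinson [6] allow arbitrary intervals in the parametric time domain problem. For the exact LW estimator, the recent survey [4] still records the restriction, and we know of no proof that avoids it.

This paper proves both theorems of [12], under weaker assumptions and without the restriction, by means of two devices. The first is Balakrishnan's formula for a fractional power [3], which expresses $(1-L)^\theta$ as a mixture of AR(1) filters, much as in Granger's aggregation argument [5]. In the resulting formula for the d.f.t., the random part of the remainder depends on neither $\theta$ nor the frequency, so one bound controls all frequencies and a whole complex rectangle of values of $\theta$. The second device is a projection. Integer differencing changes the vector of d.f.t.'s by end terms that lie in a nonrandom space of bounded dimension. Projecting off that space removes them, however large they are, and costs almost nothing.

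Exact d.f.t. representations of fractional processes go back to Phillips [8]; ours is another form of the same remainder. From [12] we keep the identity for the d.f.t. of a first difference, the scaling by the geometric mean of the frequencies, and the idea of discarding the lowest frequencies in a lower bound. The consistency proof is self-contained. The proof of normality quotes one result, Robinson's central limit theorem for the periodogram of a stationary short-memory series [10], which is also the last step in [12].

**2. Exact local Whittle estimation.** Let $\Delta=1-L$, where $L$ is the lag operator. The observations $X_1,\dots,X_n$ satisfy

$$X_t=\Delta^{-d_0}u_t^+,\qquad u_t^+=u_t\mathbf 1\{t\ge1\},\tag{1}$$

where $u_t$ is real and stationary, with mean zero and spectral density $f_u$. Filters act only on sequences that vanish for $t\le0$. Every power series in $L$ is then a finite sum, and $\Delta^a\Delta^b=\Delta^{a+b}$ for all complex $a,b$. For a sequence $x_t$, put

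$$w_x(\lambda_j)=(2\pi n)^{-1/2}\sum_{t=1}^nx_te^{it\lambda_j},\qquad\lambda_j=\frac{2\pi j}{n}.$$

2.1. *The estimator.* Fix $-\infty<\Delta_1<\Delta_2<\infty$ and a bandwidth $m=m(n)$. The exact LW estimator $\widehat d$ is any measurable minimizer over $[\Delta_1,\Delta_2]$ of

$$R(d)=\log\Bigg(\frac1m\sum_{j=1}^m|w_{\Delta^dX}(\lambda_j)|^2\Bigg)-\frac{2d}{m}\sum_{j=1}^m\log\lambda_j .$$

2.2. *Consistency.* Three conditions suffice.

ASSUMPTION 1. $f_u(\lambda)\to G_0\in(0,\infty)$ as $\lambda\to0+$.

ASSUMPTION 2. $u_t=\sum_{k\ge0}c_k\varepsilon_{t-k}$ with $\sum c_k^2<\infty$. With $F_t=\sigma(\varepsilon_s,s\le t)$, we have $E(\varepsilon_t|F_{t-1})=0$ and $E(\varepsilon_t^2|F_{t-1})=1$ a.s. For some square integrable $\varepsilon$ and some constant $B$, $\Pr(|\varepsilon_t|>x)\le B\Pr(|\varepsilon|>x)$ for all $t$ and $x>0$.

ASSUMPTION 3. $1/m+m/n\to0$ as $n\to\infty$.

The first two are Assumptions 1 and 3 of [12], and the third is weaker than Assumption 4 there. Assumptions 2 and 5 of [12], on the differentiability of $f_u$ and on $\Delta_2-\Delta_1$, are dropped. The next result therefore contains Theorem 2.1 of [12].

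THEOREM 2.1. *Let (1) and Assumptions 1–3 hold, and let $d_0\in[\Delta_1,\Delta_2]$. Then $\widehat d\xrightarrow{p}d_0$.*

The number $\frac92$ enters [12] as follows. When $|d-d_0|$ is large, the d.f.t. of $\Delta^dX_t$ contains end terms that can dominate it. These are handled by bounding their sum of squares from below, and the bound (Lemma 5.10 of [12]) covers at most four such terms. Here the end terms are never estimated, so their number does not matter.

2.3. *Asymptotic normality.* For the limit distribution the conditions are strengthened.

ASSUMPTION 1′. Assumption 1 holds, and $f_u(\lambda)=G_0+O(\lambda^\beta)$ as $\lambda\to0+$, for some $\beta\in(0,2]$.

ASSUMPTION 2′. Assumption 2 holds, and $E(\varepsilon_t^3|F_{t-1})$ and $E(\varepsilon_t^4|F_{t-1})$ are a.s. equal to finite constants not depending on $t$.

ASSUMPTION 3′. $1/m+m^{1+2\beta}(\log m)^2/n^{2\beta}\to0$ as $n\to\infty$.

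ASSUMPTION 4′. The function $c(\lambda)=\sum_kc_ke^{ik\lambda}$ is differentiable for small $\lambda>0$, and $c'(\lambda)=O(1/\lambda)$ as $\lambda\to0+$.

These are the hypotheses of Theorem 2.2 of [12], without the bound on $\Delta_2-\Delta_1$ and without the requirement that $\log n=o(m^\gamma)$ for every $\gamma>0$. They imply Assumptions 1–3.

THEOREM 2.2. *Let (1) and Assumptions 1′–4′ hold, and let $d_0\in(\Delta_1,\Delta_2)$. Then*

$$m^{1/2}(\widehat d-d_0)\xrightarrow{d}N(0,\tfrac14).$$

REMARK. As in [12], model (1) takes the initial value to be known. An unknown initial value is not considered here; see [11].

**3. Proofs.** Throughout, $n$ is large, $C$ is a generic constant that does not depend on $n$, $j$ or the variable parameters in a bound, and complex powers are principal values. Write

$$w_j=w_u(\lambda_j),\quad I_j=|w_j|^2,\quad z_j=e^{i\lambda_j},\quad\zeta_j=1-z_j,\quad\ell=(\lambda_1\cdots\lambda_m)^{1/m},\quad a_j=\zeta_j/\ell .$$

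Since $|\zeta_j|=\lambda_j(1+O(\lambda_j^2))$ and $(m!)^{1/m}\sim m/e$,

$$|a_j|=(ej/m)(1+o(1))\qquad\text{uniformly in }1\le j\le m.\tag{2}$$

Put $\theta=d-d_0$, so that $\Delta^dX_t=\Delta^\theta u_t^+$, and define

$$W_j(\theta)=\ell^{-\theta}w_{\Delta^\theta u^+}(\lambda_j),\qquad D(\theta)=\frac1m\sum_{j=1}^m|W_j(\theta)|^2,\qquad g_\kappa(\theta)=\int_\kappa^1(ex)^{2\theta}\,dx .$$

Then $R(d)=\log D(\theta)-2d_0\log\ell$, so $\widehat\theta=\widehat d-d_0$ minimizes $D$ over $[\Delta_1-d_0,\Delta_2-d_0]$.

Both proofs use the following consequence of Lemmas 4.2(b) and 4.3(a). On the rectangle $S=\{\theta\in\mathbb C:-\frac34\le\operatorname{Re}\theta\le\frac14,\ |\operatorname{Im}\theta|\le1\}$,

$$W_j(\theta)=a_j^\theta\,(w_j+\rho_j(\theta)),\qquad|\rho_j(\theta)|\le Z_nj^{-1/4},\qquad EZ_n^2\le C,\tag{3}$$

where the random variable $Z_n$ depends on neither $j$ nor $\theta$.

3.1. *Proof of consistency.* Choose an integer $K\ge\Delta_2-\Delta_1$ and fix $\delta\in(0,\frac12)$. For $\theta>-\frac12$ we have $g_0(\theta)=e^{2\theta}/(1+2\theta)$, which exceeds 1 at $\theta=\pm\delta$. Hence we can fix $\kappa\in(0,1)$ such that $\gamma=\min\{g_\kappa(\delta),g_\kappa(-\delta)\}>1$. As $g_\kappa$ is convex on $\mathbb R$ and $g_\kappa(0)<1$,

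$$g_\kappa(\theta)\ge\gamma>1\qquad\text{for all real }\theta\text{ with }|\theta|\ge\delta.\tag{4}$$

Let $J=\{j:\kappa m<j\le m\}$. Regard $W(\theta)$, $w$, $\rho(\theta)$, $a$ and $z$ as vectors in $\mathbb C^J$, with coordinatewise products and powers, and set $\|v\|^2=m^{-1}\sum_{j\in J}|v_j|^2$. By (2), $a_j^\theta$ and $a_j^\theta\log a_j$ are bounded uniformly in $j\in J$ and $\theta\in[-K,K]$. Let $P$ be the orthogonal projection onto

$$V=\operatorname{span}\{za^l:l=-K,\dots,K\}.$$

This space is nonrandom, does not depend on $\theta$, and has dimension at most $2K+1$.

Each $\theta\in[-K,K]$ can be written as $\alpha+k$, with $\alpha\in[-\frac34,\frac14)$ and an integer $k$ satisfying $|k|\le K$. By Lemma 4.2(a) and (3), the vector $W(\theta)-a^\theta(w+\rho(\alpha))$ lies in $V$. Therefore

$$D(\theta)^{1/2}\ge\|(1-P)W(\theta)\|\ge\|a^\theta w\|-\|P(a^\theta w)\|-\|a^\theta\rho(\alpha)\|.\tag{5}$$

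By (3), the last term is at most $CZ_nm^{-1/4}$ for all $\theta\in[-K,K]$. For the other two terms we use the inequality

$$E\sup_{|\theta|\le K}\|F(\theta)\|\le E\|F(0)\|+\int_{-K}^KE\|F'(\theta)\|\,d\theta,\tag{6}$$

valid for continuously differentiable random functions $F$ with scalar or vector values.

Let $q_1,\dots,q_r$ be a basis of $V$ that is orthonormal for the Euclidean inner product. For nonrandom $b\in\mathbb C^J$, Lemma 4.1(a) gives

$$E\|P(bw)\|^2=\frac1m\sum_{i=1}^rE\Bigg|\sum_{j\in J}\overline{q_{ij}}\,b_jw_j\Bigg|^2\le\frac{C(2K+1)}{m}\max_{j\in J}|b_j|^2 .$$

Taking $b=a^\theta$ and $b=a^\theta\log a$, and using (6), we get $\sup_{|\theta|\le K}\|P(a^\theta w)\|=O_p(m^{-1/2})$.

Next apply (6) and Lemma 4.1(b) to $F(\theta)=m^{-1}\sum_{j\in J}|a_j|^{2\theta}(I_j-G_0)$. This shows that $\sup_{|\theta|\le K}|F(\theta)|=o_p(1)$. By (2), the Riemann sums $m^{-1}\sum_{j\in J}|a_j|^{2\theta}$ converge to $g_\kappa(\theta)$ uniformly on $[-K,K]$. Thus $\|a^\theta w\|^2=G_0g_\kappa(\theta)+o_p(1)$ uniformly on $[-K,K]$.

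It now follows from (4) and (5) that

$$\inf_{\delta\le|\theta|\le K}D(\theta)\ge\gamma G_0-o_p(1).$$

On the other hand, $D(0)=m^{-1}\sum_{j=1}^mI_j\xrightarrow{p}G_0$ by Lemma 4.1(b). Since $\gamma>1$ and $D(\widehat\theta)\le D(0)$, we conclude that $\Pr(|\widehat\theta|\ge\delta)\to0$. □

3.2. *Proof of asymptotic normality.* By Theorem 2.1, with probability tending to 1 the minimizer $\widehat\theta$ is interior, and then

$$0=D'(0)+D''(\widetilde\theta)\,\widehat\theta\qquad\text{for some }|\widetilde\theta|\le|\widehat\theta|.\tag{7}$$

Consider first the second derivative. Each $W_j$ is entire, so $D$ extends to the entire function $m^{-1}\sum_jW_j(\theta)\overline{W_j(\bar\theta)}$. On the circle $|\theta|=\frac15$, (3) gives

$$D(\theta)=\frac1m\sum_{j=1}^m|a_j|^{2\theta}\,(w_j+\rho_j(\theta))\,\overline{(w_j+\rho_j(\bar\theta))},$$

and by (2) the weights $|a_j|^{2\theta}$ have modulus at most $C(m/j)^{2/5}$. Since $EI_j\le C$, the bound in (3) and the Cauchy–Schwarz inequality yield

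$$E\Bigg|D(\theta)-\frac1m\sum_{j=1}^m|a_j|^{2\theta}I_j\Bigg|\le\frac Cm\sum_{j=1}^m\Big(\frac mj\Big)^{2/5}j^{-1/4}\le Cm^{-1/4}.$$

Because $m^{-1}\sum_j(m/j)^{4/5}\le C$, Lemma 4.1(b) allows us to replace $I_j$ by $G_0$, with an error that tends to zero in $L^1$ uniformly on the circle. Also, $m^{-1}\sum_j|a_j|^{2\theta}\to g_0(\theta)$ boundedly, by (2) and dominated convergence. Hence $E|D(\theta)-G_0g_0(\theta)|\to0$ boundedly on the circle. The function $g_0$ is analytic for $|\theta|<\frac12$, so Cauchy's formula gives

$$E\sup_{|\theta|\le1/10}|D''(\theta)-G_0g_0''(\theta)|\le C\int_{|\theta|=1/5}E|D(\theta)-G_0g_0(\theta)|\,|d\theta|\to0 .$$

As $g_0''(0)=4$ and $\widetilde\theta\xrightarrow{p}0$, we obtain $D''(\widetilde\theta)\xrightarrow{p}4G_0$.

For the first derivative, (3) and $\rho_j(0)=0$ give

$$m^{1/2}D'(0)=2m^{-1/2}\sum_{j=1}^mI_j\log|a_j|+2m^{-1/2}\operatorname{Re}\sum_{j=1}^m\overline{w_j}\,\rho_j'(0).$$

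The last term is $O_p(m^{-1/4})$ by Lemma 4.3(b). In the first, $\log|a_j|=\nu_j+O(m^2/n^2)$, where $\nu_j=\log j-m^{-1}\sum_{k=1}^m\log k$. The error contributes $O_p(m^{1/2}(m/n)^2)$, which is $o_p(1)$ by Assumption 3′ because $\beta\le2$. Lemma 4.4 now shows that $m^{1/2}D'(0)\xrightarrow{d}N(0,4G_0^2)$. By (7), $m^{1/2}\widehat\theta$ is asymptotically normal with mean zero and variance $4G_0^2/(4G_0)^2=\frac14$. □

**4. Technical lemmas.** Lemmas 4.1 and 4.4 concern the stationary series $u_t$ alone. Lemma 4.2 is algebraic, and Lemma 4.3 bounds its remainder. For $y>0$ define

$$\xi(y)=(2\pi n)^{-1/2}\sum_{k=0}^{n-1}(1+y)^{-k-1}u_{n-k}.$$

LEMMA 4.1. *Under Assumptions 1–3 there is a sequence $r_n\to0$ such that, for all nonrandom $b_1,\dots,b_m\in\mathbb C$ and all $y>0$:*

(a) $E\big|\sum_jb_jw_j\big|^2\le C\sum_j|b_j|^2$;

(b) $E\big|m^{-1}\sum_jb_j(I_j-G_0)\big|\le r_n\big(m^{-1}\sum_j|b_j|^2\big)^{1/2}$;

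(c) $E\xi(y)^2\le C\min\{1,(ny)^{-1}\}$.

PROOF. Let $H(\lambda)=\sum_{t=1}^nh_te^{it\lambda}$ and $\omega(\delta)=\sup_{0<|\lambda|\le\delta}|f_u(\lambda)-G_0|$, so that $\omega(\delta)\to0$ as $\delta\to0$. We have $E|\sum h_tu_t|^2=\int_{-\pi}^\pi|H|^2f_u$, and $f_u$ is integrable. By Parseval's identity,

$$\Big|E\big|\textstyle\sum h_tu_t\big|^2-2\pi G_0\sum|h_t|^2\Big|\le2\pi\omega(\delta)\sum|h_t|^2+C\displaystyle\sup_{\delta\le|\lambda|\le\pi}|H(\lambda)|^2.\tag{8}$$

For (a), take $h_t=(2\pi n)^{-1/2}\sum_jb_jz_j^t$, so that $2\pi\sum|h_t|^2=\sum|b_j|^2$. Once $\lambda_m\le\delta/2$, the geometric sums $\sum_te^{it(\lambda+\lambda_j)}$ are bounded by a constant $C_\delta$ on $\delta\le|\lambda|\le\pi$. The supremum in (8) is then at most $C_\delta^2(m/n)\sum|b_j|^2$. Letting $n\to\infty$ and then $\delta\to0$ gives

$$E\Big|\sum_jb_jw_j\Big|^2=(G_0+o(1))\sum_j|b_j|^2$$

uniformly in $b$. This proves (a), and also that $\max_j|EI_j-G_0|\to0$.

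For (c), fix a small $\delta$ and take $h_t=(1+y)^{t-n-1}$. Summing the geometric series gives $|H(\lambda)|\le Ch_n$ for $\delta\le|\lambda|\le\pi$. Hence (8) yields $E|\sum h_tu_t|^2\le C\sum h_t^2\le C\min\{n,1/y\}$.

For (b), write $w_j=\sum_{s\le n}\phi_{js}\varepsilon_s$. The $\varepsilon_s$ are orthonormal, so (a) says that the matrix $\Phi=(\phi_{js})$ has bounded operator norm. With $A=\Phi^*\operatorname{diag}(b)\Phi$,

$$\sum_jb_j(I_j-EI_j)=\sum_{s\ne t}A_{st}\varepsilon_s\varepsilon_t+\sum_sA_{ss}(\varepsilon_s^2-1),$$

where the series are $L^1$ limits of their truncations, and

$$\sum_{s,t}|A_{st}|^2\le C\sum_j|b_j|^2,\qquad\sum_s|A_{ss}|\le C\sum_j|b_j|.$$

By Assumption 2, the products $\varepsilon_s\varepsilon_t$ with $s<t$ are orthonormal. For the diagonal, let $M\ge1$, let $\chi_s$ be $\varepsilon_s^2\mathbf 1\{\varepsilon_s^2\le M\}$ minus its conditional mean given $F_{s-1}$, and let $\chi_s'=\varepsilon_s^2-1-\chi_s$. The $\chi_s$ are orthogonal and bounded by $M$. Moreover $E|\chi_s'|\le2\tau(M)$, where $\tau(M)=B\,E[\varepsilon^2\mathbf 1\{\varepsilon^2>M\}]\to0$ as $M\to\infty$. Consequently

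$$E\Big|\sum_jb_j(I_j-EI_j)\Big|\le CM\Big(\sum_j|b_j|^2\Big)^{1/2}+C\tau(M)\sum_j|b_j|.$$

Take $M=m^{1/4}$ and divide by $m$. The Cauchy–Schwarz inequality and $\max_j|EI_j-G_0|\to0$ give (b). □

LEMMA 4.2. (a) *For real $\alpha$ and integer $k$, there are coefficients $\eta_l$ not depending on $j$ such that*

$$W_j(\alpha+k)=a_j^kW_j(\alpha)+z_j\sum_{|l|\le|k|}\eta_la_j^l .$$

(b) *If $|\operatorname{Re}\theta|<1$, then $W_j(\theta)=a_j^\theta(w_j+\rho_j(\theta))$, where*

$$\rho_j(\theta)=z_j\,\frac{\sin\pi\theta}{\pi}\int_0^\infty\frac{y^\theta\zeta_j^{-\theta}}{y+\zeta_j}\,\xi(y)\,dy .$$

PROOF. If $x_0=0$, shifting the index of summation and using $z_j^n=1$ gives

$$w_{\Delta x}(\lambda_j)=\zeta_jw_x(\lambda_j)+(2\pi n)^{-1/2}z_jx_n.\tag{9}$$

With $x=\Delta^\theta u^+$, this reads $W_j(\theta+1)=a_jW_j(\theta)+z_j\eta(\theta)$, where $\eta(\theta)$ does not depend on $j$. Iterating forward or backward proves (a).

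For (b), we start from the identity

$$\zeta^\theta=1+\frac{\sin\pi\theta}{\pi}\int_0^\infty y^\theta\Big(\frac1{y+1}-\frac1{y+\zeta}\Big)dy,\qquad\zeta\in\mathbb C\setminus(-\infty,0].\tag{10}$$

For $-1<\operatorname{Re}\theta<0$ it follows from Euler's integral $\int_0^\infty y^\theta(y+\zeta)^{-1}dy=-\pi\zeta^\theta/\sin\pi\theta$. Both sides are analytic in $|\operatorname{Re}\theta|<1$, so it holds there too.

Put $\zeta=1-z$ in (10), with $|z|<1$, and compare coefficients of powers of $z$. This shows that

$$\Delta^\theta u_t^+=u_t^++\frac{\sin\pi\theta}{\pi}\int_0^\infty y^\theta\Big(\frac{u_t^+}{y+1}-v_t(y)\Big)dy,\qquad v_t(y)=\sum_{k\ge0}(1+y)^{-k-1}u^+_{t-k}.\tag{11}$$

The AR(1) sequence $v=v(y)$ satisfies $yv_t+\Delta v_t=u_t^+$ and $v_n=(2\pi n)^{1/2}\xi(y)$. By (9),

$$w_v(\lambda_j)=\frac{w_j-z_j\xi(y)}{y+\zeta_j}.$$

Take the d.f.t. of (11) and substitute this expression. By (10), the coefficient of $w_j$ is $\zeta_j^\theta$. The remaining term is $\zeta_j^\theta\rho_j(\theta)$, and its integral converges absolutely because $\xi(y)=O(1/(1+y))$ for fixed $n$. Multiplying by $\ell^{-\theta}$ gives (b). □

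LEMMA 4.3. *Under Assumptions 1–3:*

(a) *there is a random variable $Z_n$ with $EZ_n^2\le C$ such that $|\rho_j(\theta)|\le Z_nj^{-1/4}$ for all $\theta\in S$ and $1\le j\le m$;*

(b) $E\big|\sum_{j=1}^m\overline{w_j}\,\rho_j'(0)\big|\le Cm^{1/4}$.

PROOF. Since $\operatorname{Re}\zeta_j\ge0$, we have $|y+\zeta_j|\ge\max\{y,|\zeta_j|\}\ge y^p|\zeta_j|^{1-p}$ for $0\le p\le1$. Taking $p=\operatorname{Re}\theta+\frac34$ and using $|\zeta_j|\ge4j/n$ gives

$$\Bigg|\frac{y^\theta\zeta_j^{-\theta}}{y+\zeta_j}\Bigg|\le Cn^{1/4}y^{-3/4}j^{-1/4},\qquad\theta\in S.\tag{12}$$

By Lemma 4.1(c) and the substitution $x=ny$,

$$n^{1/4}\int_0^\infty y^{-3/4}(E\xi(y)^2)^{1/2}\,dy\le C\int_0^\infty x^{-3/4}\min\{1,x^{-1/2}\}\,dx<\infty.\tag{13}$$

Part (a) follows from (12) with $Z_n=Cn^{1/4}\int_0^\infty y^{-3/4}|\xi(y)|\,dy$; Minkowski's inequality and (13) bound $EZ_n^2$.

For (b), the factor $\sin\pi\theta$ gives $\rho_j(0)=0$ and $\rho_j'(0)=z_j\int_0^\infty\xi(y)(y+\zeta_j)^{-1}dy$. By the Cauchy–Schwarz inequality and Lemma 4.1(a),

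$$E\Bigg|\sum_{j=1}^m\overline{w_j}\,\rho_j'(0)\Bigg|\le\int_0^\infty E\Bigg|\xi(y)\sum_{j=1}^m\frac{z_j\overline{w_j}}{y+\zeta_j}\Bigg|\,dy\le C\int_0^\infty(E\xi(y)^2)^{1/2}\Bigg(\sum_{j=1}^m\frac1{|y+\zeta_j|^2}\Bigg)^{1/2}dy .$$

By (12) at $\theta=0$ and (13), this is at most $C(\sum_{j=1}^mj^{-1/2})^{1/2}\le Cm^{1/4}$. □

The last lemma is the quoted result. It is the central limit theorem for the ordinary LW score of a stationary series, in the short-memory case ($H=\frac12$ in the notation of [10]).

LEMMA 4.4 (Robinson [10], proof of Theorem 2, page 1644 onward). *Let $\nu_j=\log j-m^{-1}\sum_{k=1}^m\log k$. Under Assumptions 1′–4′,*

$$m^{-1/2}\sum_{j=1}^m\nu_jI_j\xrightarrow{d}N(0,G_0^2).$$
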